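# Inverse linear-quadratic optimal control for indistinguishable agents with an unknown control weight: a sample complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ringh showed that the state weight $Q$ of homogeneous linear-quadratic agents can be recovered from unpaired snapshots by convex optimization, provided that the control weight $R$ is known. We study how far this assumption can be relaxed. For controllable systems with invertible state matrix $A$, Gaussian initial states and noise, and terminal weight $Q$, we prove a dichotomy. If there is one input, or if $A$ is a multiple of the identity, then any two positive definite costs with different stationary gains can be told apart with a number of agents that stays bounded as the horizon grows. For every other system there are two such costs, and an initial distribution, for which the number of agents needed grows at least exponentially with the horizon. We also give a planar example, with singular state weights, in which no consistent estimator exists at any horizon. Finally, we show that fitting a cost to noiseless snapshots, up to an inverse polynomial error, is NP-hard when $R$ is unknown.

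## 1. Introduction

Inverse optimal control (IOC), which goes back to Kalman [10], seeks the objective behind an observed behaviour, usually in order to predict that behaviour. When the subject is a crowd or a flock, individuals often cannot be followed from one image to the next, and the data are unordered point clouds.

Zhang and Ringh [16] introduced linear-quadratic (LQ) IOC for such indistinguishable agents. They recover $Q$ from exact snapshots by a semidefinite program and obtain a consistent estimator from noisy ones. They point out that their formulation treats tracked and untracked agents alike. They also argue that the gains are recovered well even when $Q$ is not. Throughout, they take $R=I$, as does the estimator in their later work [17].

A known $R$ can be normalized to $I$. With several inputs, however, an observer rarely knows how the agents trade one input against another. For tracked agents this is manageable, since the weights that explain given gains form a convex set described by linear matrix inequalities [3]; see also [15]. We ask whether the results of [16] extend in the same way.

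It is well known that snapshots of a symmetric population can hide a rotation; see Weinreb et al. [14] and, for linear diffusions, Guan et al. [7]. Closest to our question is the work of Lambrecht and Laurière [11] on fully actuated LQG mean field games with unknown $R$. They observe that the covariance equation of one population leaves a skew-symmetric part of the gain undetermined, and they obtain identifiability from several populations. These observations leave two difficulties open.

1. The hidden rotation must be produced through the given input matrix, and it must be optimal for a time-invariant cost. For known $R$, optimality rules it out.
2. The snapshots in [16] show the *same* agents. They are dependent, so equality of their marginal distributions does not give a statistical lower bound.

The second difficulty belongs to the broken sample problem, studied for two samples by Bai and Hsing [1] and by Jiao, Wu and Xu [8]. We need a bound that is uniform in both the number of agents and the number of snapshots.

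The contributions are as follows.

(i) We classify the controllable systems with invertible $A$ for which the covariances of a population always determine its stationary gain, under positive definite weights. They are exactly those with one input or with $A=aI$. For every other system, a single covariance sequence is compatible with every $R$ in a prescribed compact set (Proposition 2.1 and Theorem 2.1).

(ii) In the Gaussian case of the noisy model of [16], this classification separates bounded from at least exponential sample complexity, in the worst case, as the horizon grows (Theorem 4.1). In an example with singular state weights, no consistent estimator exists at any horizon (Theorem 4.2).

(iii) In the noiseless case, approximate fitting with unknown $R$ is NP-hard, even under the excitation and horizon conditions of [16] (Theorem 3.1).

Section 2 sets up the problem and proves the classification. Sections 3 and 4 treat noiseless and noisy observations. Section 5 gives examples and discusses the scope of the results, and Section 6 concludes.

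*Notation.* $\mathbb S^m$ is the space of symmetric $m\times m$ matrices, and $\succeq$ is the Loewner order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the unit vectors. KL and TV denote Kullback–Leibler divergence and total variation distance. The constants $c,C>0$ may change from line to line.

## 2. Problem formulation and identifiability of the gain

Each of $M$ agents solves

$$
\min\; x_N^TSx_N+\sum_{t=1}^{N-1}\big(x_t^TQx_t+u_t^TRu_t\big)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t \tag{1}
$$

from its own initial state. Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q,S\succeq0$ and $R\succ0$. As in [16], we assume throughout that $(A,B)$ is known and controllable, that $A$ is invertible, and that $B$ has full column rank. The model of [16] is $S=Q$, $R=I$. **We keep $S=Q$ unless stated otherwise, but $R$ is unknown.**

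Let $P_t$ solve the Riccati recursion with $P_N=S$. The optimal control is $u_t=K_tx_t$, with closed-loop matrix

$$
F_t=A+BK_t=(I+BR^{-1}B^TP_{t+1})^{-1}A. \tag{2}
$$

We write $x_t=\Phi_tx_1$. The snapshot $Y_t\in\mathbb R^{n\times M}$ lists the states at time $t$, possibly with noise, in an unknown order that depends on $t$.

For $Q\succ0$, let $P\succ0$ be the stabilizing solution of the algebraic Riccati equation. Let $K$ be the corresponding *stationary gain*, and put $F=A+BK$ and $J=R+B^TPB$. Then (2) holds for $F$ and $P$. By comparison of coefficients, $(P,K,J)$ is characterized by Schur stability of $F$ together with the identity

$$
x^TQx+u^TRu+(x^+)^TPx^+-x^TPx=(u-Kx)^TJ(u-Kx) \tag{3}
$$

for all $x,u$, where $x^+=Ax+Bu$. If $S=P$, then $K_t=K$ for all $t$. If $S=Q$, the stationary gain describes the agents up to an exponentially small error, by the following standard turnpike estimate.

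**Lemma 2.1.** *If $S=Q\succ0$, then*

$$
\sum_{t=1}^N\|\Phi_t-F^{t-1}\|_F^2\le4\|Q^{-1}\|^2\,\|P-Q\|^2\,\|F^{N-1}\|_F^2 .
$$

*Proof.* Let $\mathcal V_S$ be the cost in (1), viewed as a quadratic form on trajectories. The trajectory $\bar x_t=F^{t-1}x_1$ minimizes $\mathcal V_P$. Write the minimizer of $\mathcal V_Q$ as $\bar x+d$, where $d_1=0$. Then $\mathcal V_P(\bar x+d)=\mathcal V_P(\bar x)+\mathcal V_P(d)$, and hence

$$
0\ge \mathcal V_Q(\bar x+d)-\mathcal V_Q(\bar x)=\mathcal V_Q(d)-2\bar x_N^T(P-Q)d_N .
$$

Since $\mathcal V_Q(d)\ge\|Q^{-1}\|^{-1}\sum_t\|d_t\|^2$, we get $(\sum_t\|d_t\|^2)^{1/2}\le2\|Q^{-1}\|\|P-Q\|\|\bar x_N\|$. Square this and sum over $x_1=e_1,\dots,e_n$. ∎

Different weights can produce the same gain, for instance by scaling. We therefore ask only for the gain, which is what prediction requires. We begin with the cases in which covariances determine it. The case of known $R$ is in the spirit of [16] and of uniqueness in optimal transport over linear systems [4].

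**Proposition 2.1.** *Let $(Q,R)$ and $(Q',R')$ be positive definite weights, let $W\succ0$, and suppose that*

$$
F^kW(F^k)^T=F'^kW(F'^k)^T\qquad\text{for all }k\ge0 .
$$

*If $R=R'$, or $m=1$, or $A=aI$, then $K=K'$.*

*Proof.* If $m=1$, we can rescale one cost so that $R=R'$. Suppose that $R=R'$. The hypothesis for $k=1$ shows that $F'^{-1}F$, and hence $FF'^{-1}$, is similar to an orthogonal matrix. By (2),

$$
FF'^{-1}=I+BJ^{-1}B^T(P'-P).
$$

Each eigenvalue of this matrix is $1$ or an eigenvalue of $I+J^{-1}B^T(P'-P)B=J^{-1}J'$, so it is positive. Therefore $FF'^{-1}=I$.

Now let $A=aI$, and choose coordinates in which $W=I$. By (2), the matrices $Z=F^T/a$ and $Z'=F'^T/a$ are diagonalizable with positive eigenvalues. Moreover, $\|Z^kv\|=\|Z'^kv\|$ for all $k$ and $v$. The space $\{v:\|Z^kv\|=O(\lambda^k)\}$ is the sum of the eigenspaces of $Z$ with eigenvalue at most $\lambda$, and it is also the corresponding sum for $Z'$.

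In an orthonormal basis adapted to these nested spaces, $Z$ and $Z'$ are both upper triangular with positive diagonal. Since $Z^TZ=Z'^TZ'$, uniqueness of the Cholesky factor gives $Z=Z'$. In all cases $F=F'$, and so $K=K'$. ∎

For unknown $R$, we now show that no other system has this property. The idea is to find a family of feedbacks, indexed by an orthogonal matrix, that all shrink one covariance by the same factor. Such families are familiar from covariance assignment [5]. For each $R$, a polar decomposition then selects a member of the family, and we construct a state weight for which this member is optimal.

We use the controller form [9, Ch. 6]. After changes of state and input coordinates, the state has entries $z_{j,i}$, with $1\le j\le m$ and $0\le i<\nu_j$, and the dynamics are

$$
z_{j,i}^+=z_{j,i+1}\quad(i<\nu_j-1),\qquad z^+_{j,\nu_j-1}=w_j,\qquad w=Lx+u. \tag{4}
$$

The integers $\nu_j\ge1$ are the controllability indices, and $w=B^Tx^+$. Put $z_i=(z_{1,i},\dots,z_{m,i})^T$ whenever this is defined. Let $H\in\mathbb R^{m\times m}$ be the coefficient of $z_0$ in $Lx$. It is invertible because $A$ is. Finally, let $D_r=\operatorname{diag}(r^{\nu_1},\dots,r^{\nu_m})$.

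**Lemma 2.2.** *Let $m\ge2$, and suppose that $A$ is not a multiple of $I$. There are invertible $U,V\in\mathbb R^{m\times m}$ such that, for all sufficiently small $r>0$,*

$$
HVV^TH^T\ \text{ is not a multiple of }\ D_rUU^TD_r, \tag{5}
$$

*and there is $W\succ0$ with the following property. For each orthogonal $\Omega\in\mathbb R^{m\times m}$, there is a feedback $w=\Lambda x$ whose closed-loop matrix $F$ and whose $z_0$-coefficient $\Lambda_0$ satisfy*

$$
FWF^T=r^2W,\qquad \Lambda_0=D_rU\Omega V^{-1},\qquad \|\Lambda_0\|\,\|\Lambda_0^{-1}\Lambda\|\le Cr. \tag{6}
$$

*The constant $C$ does not depend on $r$ or $\Omega$.*

*Proof.* We first find feedbacks $w=\tilde\Lambda x$, with $z_0$-coefficient $U\Omega V^{-1}$, that preserve a covariance $\tilde W\succ0$.

*Case 1: the $\nu_j$ are not all equal.* Take $U=V=I$, $\tilde W=I$ and $w=\Omega z_0$. The closed-loop matrix is orthogonal, and (5) fails for at most one $r$.

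*Case 2: all $\nu_j$ equal $\nu$, and $H$ is not a multiple of $I$.* There is $X\succ0$ such that $HXH^T$ is not a multiple of $X$. Otherwise, letting $X\to vv^T$ would show that every $v\ne0$ is an eigenvector of $H$. Take $U=V=X^{1/2}$, so that (5) holds. Let $\tilde W$ be the covariance under which $z_0,\dots,z_{\nu-1}$ are uncorrelated, each with covariance $X$. It is preserved by $w=U\Omega V^{-1}z_0$.

*Case 3: all $\nu_j$ equal $\nu$, and $H$ is a multiple of $I$.* Here $\nu\ge2$, since $\nu=1$ would give $A=H$. Put

$$
\Gamma=\tfrac12e_1e_2^T,\qquad U=(I-\Gamma\Gamma^T)^{1/2},\qquad V=(I-\Gamma^T\Gamma)^{1/2}.
$$

The matrices $U^2$ and $V^2$ are not proportional, so (5) holds. Under $\tilde W$, let every $z_i$ have covariance $I$, let $\operatorname{cov}(z_{\nu-1},z_0)=\Gamma$, and let all other pairs be uncorrelated. Then $z_0-\Gamma^Tz_{\nu-1}$ has covariance $V^2$ and is uncorrelated with $z_1,\dots,z_{\nu-1}$. Therefore

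$$
w=\Gamma z_1+U\Omega V^{-1}(z_0-\Gamma^Tz_{\nu-1})
$$

has covariance $I$, satisfies $\operatorname{cov}(w,z_1)=\Gamma$, and is uncorrelated with $z_2,\dots,z_{\nu-1}$. Thus $x^+$ has covariance $\tilde W$.

In each case, let $\tilde F$ be the closed-loop matrix, and let $\Delta$ be the diagonal matrix that multiplies $z_{j,i}$ by $r^i$. By (4), $F=r\Delta\tilde F\Delta^{-1}$ is the closed-loop matrix of $\Lambda=D_r\tilde\Lambda\Delta^{-1}$. The two equalities in (6) then hold with $W=\Delta\tilde W\Delta$.

In Cases 1 and 2, $\|\Lambda_0^{-1}\Lambda\|=1$ and $\|\Lambda_0\|=O(r)$. In Case 3, $\Lambda_0$ has bounded condition number and $\|\Lambda\|=O(r)$. This gives the inequality in (6). ∎

**Theorem 2.1.** *Let $m\ge2$, suppose that $A$ is not a multiple of $I$, and let $\mathcal R$ be a compact set of positive definite $m\times m$ matrices. For every sufficiently small $r>0$, there are $W\succ0$ and state weights $Q_R\succ0$, $R\in\mathcal R$, such that the stationary closed-loop matrix of $(Q_R,R)$ satisfies*

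$$
F_RWF_R^T=r^2W\qquad\text{for every }R\in\mathcal R. \tag{7}
$$

*For each $R_0\in\mathcal R$, the set $\{R\in\mathcal R:K_R=K_{R_0}\}$ lies in a proper linear subspace of $\mathbb S^m$.*

*Proof.* The statement is invariant under changes of coordinates, so we assume (4). All estimates below are uniform in $R\in\mathcal R$.

*Choice of the feedback.* Take the polar decomposition

$$
U^TD_rRHV=\Pi\Omega,\qquad \Pi\succ0,\quad \Omega^T\Omega=I. \tag{8}
$$

Let $\Lambda$ be the feedback of Lemma 2.2 for this $\Omega$, and put $K=\Lambda-L$. Define

$$
J=RH\Lambda_0^{-1}=(D_rU)^{-T}\,\Pi\,(D_rU)^{-1}\succ0,\qquad \mu=\lambda_{\min}(J).
$$

Since $1/\mu=\|\Lambda_0H^{-1}R^{-1}\|$, the inequality in (6) gives

$$
\|\Lambda\|=O(r),\qquad 1=O(r\mu),\qquad\|J\Lambda\|=O(r\mu). \tag{9}
$$

*Construction of the state weight.* Consider the following quadratic form in $(x,w)$:

$$
\psi=(w-\Lambda x)^TJ(w-\Lambda x)-(w-Lx)^TR(w-Lx)-w^TJw .
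$$

By (9), its coefficients are $O(r\mu)$. Its cross term between $w$ and $z_0$ is $-2w^T(J\Lambda_0-RH)z_0=0$. The entries of $x^+$ are exactly the entries of $(x,w)$ other than $z_0$. Thus every monomial of $\psi$ is a monomial in $x$ or a monomial in $x^+$, and

$$
\psi=x^T\Psi_1x+(x^+)^T\Psi_2x^+,\qquad \Psi_1,\Psi_2\in\mathbb S^n,\quad \|\Psi_1\|+\|\Psi_2\|=O(r\mu).
$$

Let $\Theta_1$ be diagonal, with entry $i/\nu_j$ at position $(j,i)$. Let $\Theta_2$ be diagonal, with entry $(i+1)/\nu_j$ for $i<\nu_j-1$ and entry $0$ for $i=\nu_j-1$. Then

$$
x^T\Theta_1x=(x^+)^T\Theta_2x^+,\qquad \Theta_2-\Theta_1\succeq\tfrac1nI-BB^T .
$$

Define

$$
P=BJB^T+\Psi_2+\mu\Theta_2,\qquad Q_R=P+\Psi_1-\mu\Theta_1 .
$$

Then $x^T(Q_R-P)x+(x^+)^TPx^+=w^TJw+\psi$. Since $u=w-Lx$, this is the identity (3). Moreover,

$$
Q_R\succeq B(J-\mu I)B^T+\tfrac\mu nI+\Psi_1+\Psi_2\succeq\mu\big(\tfrac1n-O(r)\big)I\succ0
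$$

for small $r$. By (6), $F$ has spectral radius $r<1$. Hence $K$ is the stationary gain of $(Q_R,R)$, and (7) holds.

*The gains differ.* Let $\Omega_0$ be the factor in (8) for $R_0$. If $K_R=K_{R_0}$, then comparing $z_0$-coefficients gives $\Omega=\Omega_0$. Hence $U^TD_rRHV\Omega_0^T$ is symmetric, which is a linear condition on $R$.

Suppose that every $R\in\mathbb S^m$ satisfied this condition. Taking $R=vv^T$ shows that $U^TD_rv$ and $\Omega_0V^TH^Tv$ are parallel for every $v$. Then $\Omega_0V^TH^T$ is a multiple of $U^TD_r$, which contradicts (5). ∎

**Remark 2.1.** For $B=I$ the weights are explicit. If $F$ is invertible and $J=RAF^{-1}$ is symmetric positive definite, then (3) holds with

$$
K=F-A,\qquad P=J-R,\qquad Q=P+F^TJF-A^TRA. \tag{10}
$$

## 3. Computational hardness in the noiseless case

With exact data, one may try to recover the pairing from the shape of the point clouds. We show that this is intractable in general. For snapshots with columns $y_t^i$, define

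$$
\operatorname{mis}(Q,R,S)=\max_{t}\ \min_{\pi}\ \max_{i}\ \|\Phi_ty_1^i-y_t^{\pi(i)}\|,
$$

where $\pi$ ranges over the permutations of $\{1,\dots,M\}$.

In the reduction, the shape of the cloud forces $F_1$ to be close to a multiple of a diagonal sign matrix. Optimality forces $F_1A^{-1}$ to have positive eigenvalues. The following matrix turns the second requirement into a Boolean constraint:

$$
E=\begin{bmatrix}16&17&17&20\\17&16&17&20\\17&17&16&20\\22&22&22&27\end{bmatrix}.
$$

Call $D=\operatorname{diag}(d_1,\dots,d_4)$, with $d_j=\pm1$, *admissible* if $d_4=1$ and exactly one of $d_1,d_2,d_3$ equals $1$.

**Lemma 3.1.** *If $D$ is admissible, then $ED$ has eigenvalues $1,2,3,5$. Otherwise $ED$ has a negative eigenvalue.*

*Proof.* For the first claim we may, by symmetry, take $D=\operatorname{diag}(1,-1,-1,1)$. Then $ED$ fixes $e_2-e_3$. On the span of $e_1,e_2+e_3,e_4$ it has the matrix

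$$
\begin{bmatrix}16&-34&20\\17&-33&20\\22&-44&27\end{bmatrix},
$$

whose characteristic polynomial is $\lambda^3-10\lambda^2+31\lambda-30=(\lambda-2)(\lambda-3)(\lambda-5)$. In particular, $\det E=30$.

If $d_j=d_k=1$ for some $j<k\le3$, then $e_j-e_k$ is an eigenvector with eigenvalue $-1$. If $D=-I$, the claim follows from Perron's theorem. In the remaining inadmissible cases $\det D=-1$, so $\det(ED)<0$. ∎

**Theorem 3.1.** *Consider rational data with $B=I$, $A$ invertible, $Y_1Y_1^T\succ0$ and $N=n+1$. There are absolute constants $c,C>0$ for which it is NP-hard to distinguish the following two cases.*

*(a) There are $Q,R,S$, with all eigenvalues in $[1/C,C]$, such that $\operatorname{mis}(Q,R,S)=0$ and $\operatorname{mis}(Q,R,Q)\le C2^{-n}$.*

*(b) All $Q,S\succeq0$ and $R\succ0$ satisfy $\operatorname{mis}(Q,R,S)\ge c/\sqrt n$.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [6, LO4]. An instance consists of $p$ triples of Boolean variables. It asks for an assignment with exactly one true variable in each triple.

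Put $n=m=4p$ and $A=I_p\otimes E$. The first three coordinates of each block stand for the variables of one triple. Let $\mathcal Y$ be the multiset that contains

- $j+1$ copies of each of $\pm e_j$, for $j=1,\dots,n$;
- one copy of each of $\pm(e_j+e_k)$, whenever $j<k$ stand for the same variable.

Let $Y_t$ list $r^{t-1}\mathcal Y$, where $r\le1/2$ is a rational absolute constant chosen below. The data have polynomial size.

*A solution gives (a).* Encode true as $1$ and false as $-1$, and put $1$ in every fourth coordinate. This gives a sign matrix $\mathbf D$ with admissible blocks and $\mathbf D\mathcal Y=\mathcal Y$.

For a block $D$, write $ED=Z\operatorname{diag}(1,2,3,5)Z^{-1}$, and take $R=Z^{-T}Z^{-1}$ and $F=rD$. Then $J=REF^{-1}$ is symmetric and $J\succeq R/r$. Hence (10) gives $Q\succeq(1/r-1)R-E^TRE$. Fix $r$ so small that this is positive definite for all three admissible $D$.

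Now take direct sums over the blocks. With $S=P$ we have $\Phi_t=(r\mathbf D)^{t-1}$, so the misfit is zero. With $S=Q$, Lemma 2.1 applied to each block gives $\|\Phi_t-(r\mathbf D)^{t-1}\|\le Cr^{N-1}$. Only three types of block occur, so all constants are absolute.

*A small misfit gives a solution.* Suppose that $\operatorname{mis}(Q,R,S)<r\eta$, where $\eta=\varepsilon/\sqrt n$ and $\varepsilon\le1/4$. Put $G=F_1/r$. There is a bijection $y\mapsto y'$ of the multiset $\mathcal Y$ with $\|Gy-y'\|<\eta$.

Distinct points of $\mathcal Y$ are at least $1$ apart, so all copies of a point are sent to copies of a single point. The induced map on distinct points is onto. It is therefore bijective and preserves multiplicities. Hence $\|Ge_j-d_je_j\|<\eta$ for some signs $d_j$, and $\mathbf D=\operatorname{diag}(d_j)$ satisfies $\|G-\mathbf D\|\le\varepsilon$.

If $j$ and $k$ stand for the same variable, then the integer vector $d_je_j+d_ke_k$ is within $3\eta<1$ of $\mathcal Y$. It thus belongs to $\mathcal Y$, and $d_j=d_k$. So $\mathbf D$ defines an assignment, and it remains to show that all its blocks are admissible.

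If they are not, then $\mathbf DA^{-1}=(A\mathbf D)^{-1}$ has a negative eigenvalue by Lemma 3.1. Its blocks belong to a fixed list of 16 matrices. Draw small circles in the open left half-plane around the negative eigenvalues of these matrices, avoiding all their eigenvalues. On these circles the resolvent of $\mathbf DA^{-1}$ is bounded by an absolute constant.

For a small absolute $\varepsilon$, no eigenvalue therefore crosses a circle along the segment from $\mathbf DA^{-1}$ to $GA^{-1}$. Thus $GA^{-1}$ has an eigenvalue with negative real part. But (2) gives $rGA^{-1}=(R+P_2)^{-1}R$, whose eigenvalues are positive. This contradiction shows that (b) holds, with $c=r\varepsilon$, whenever the instance has no solution. ∎

**Remark 3.1.** With tracked agents, the gains can be read off the data. The conditions $RK_t+B^TP_{t+1}F_t=0$ and $P_t=Q+A^TP_{t+1}F_t$ are then linear in the unknowns, so exact fitting is a semidefinite feasibility problem. With known $R$ and $S=Q$, exact data are fitted by the semidefinite program of [16].

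Shuffled linear regression [13] and some constrained automorphism problems [12] are also known to be NP-hard. In our instances the linear map $rI$ fits the data trivially, so the difficulty lies in finding a fit that is optimal for some cost.

## 4. Sample complexity in the noisy case

We use the Gaussian case of the observation model in [16].

**Assumption 1.** Agent $i$ is observed at time $t$ as $x_t^i+v_t^i$. The vectors $x_1^i\sim\mathcal N(0,W)$ and $v_t^i\sim\mathcal N(0,\Sigma)$ are all independent, and $W,\Sigma\succ0$.

Given two costs, let $\mathcal E(M,N)$ be the infimum, over all tests between them, of the worst-case error probability. The worst case is taken over the two costs and over the orderings of the snapshots. The test may use $A$, $B$, $W$, $\Sigma$ and both candidate costs. A lower bound on $\mathcal E$ applies to every estimator of a quantity on which the costs differ, since one can choose the candidate nearer to the estimate.

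For lower bounds we may draw the orderings independently and uniformly. Let $\mathbb P$ be the resulting law of $(Y_1,\dots,Y_N)$. Let $\mathbb P_\circ$ be the law with the same column marginals under which all $NM$ columns are independent. It depends on the cost only through $G_t=\Phi_tW\Phi_t^T$.

We will bound $\mathrm{KL}(\mathbb P_\circ\|\mathbb P)$. The order of the arguments matters. A second moment bound controls $\mathrm{KL}(\mathbb P\|\mathbb P_\circ)$, but two laws that satisfy such a bound can still be mutually singular. We combine two known results.

*Second moment of a broken sample* ([1, Thm. 1], [8, Thm. 1]). Let $k(\xi,y)$ be the density of a joint law relative to the product of its marginals. Suppose that $k$ is square integrable, with singular values $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. Put $\mathcal L=\frac1{M!}\sum_\pi\prod_{i=1}^Mk(\xi^i,y^{\pi(i)})$. Under the product law, $\mathbb E\mathcal L^2$ is the coefficient of $z^M$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$. In particular,

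$$
\mathbb E\mathcal L^2\le\prod_{j\ge1}(1-\lambda_j^2)^{-1}. \tag{11}
$$

*Reverse hypercontractivity* (Borell [2]). Let $g$ be a standard Gaussian vector of any dimension, let $0<s<1$, and put $T_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}\,g)$. For positive integrable $f$ and $p=1-s^2$,

$$
\mathbb E\log T_sf(g)\ge\tfrac1p\log\mathbb Ef(g)^p. \tag{12}
$$

**Lemma 4.1.** *Under Assumption 1, let $\gamma_t=\lambda_{\max}(\Sigma^{-1}G_t)$ and $\rho_t=\sqrt{\gamma_t/(1+\gamma_t)}$. For every $M$,*

$$
\mathrm{KL}(\mathbb P_\circ\|\mathbb P)\le\sum_{t=1}^N\frac{2n\,\rho_t^{3/2}}{(1-\rho_t)^{n+2}} .
$$

*Proof.* The snapshots are conditionally independent given the matrix $X_1$ of initial states. Hence

$$
\frac{d\mathbb P}{d\mathbb P_\circ}=\mathbb E_{X_1}\prod_{t=1}^N\mathcal L_t(X_1,Y_t),
$$

where $\mathcal L_t$ is the function $\mathcal L$ for the pair $(x_1,x_t+v_t)$. Jensen's inequality gives $\mathrm{KL}(\mathbb P_\circ\|\mathbb P)\le-\sum_t\mathbb E\log\mathcal L_t$, where $X_1$ and $Y_t$ are now independent.

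Fix $t$ and write $\rho=\rho_t$. After linear changes of coordinates, the pair consists of two standard Gaussian vectors with cross-covariance $\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where $0\le\sigma_j\le\rho$. By Mehler's formula,

$$
k(\xi,y)=\sum_{\alpha\in\mathbb Z_{\ge0}^n}\sigma^\alpha h_\alpha(\xi)h_\alpha(y),
$$

where the $h_\alpha$ are the orthonormal Hermite polynomials.

Put $s^2=\sqrt\rho$, and let $f$ be the function $\mathcal L$ for the correlations $\sigma_j/s^2\le\sqrt\rho$. Since $T_sh_\alpha=s^{|\alpha|}h_\alpha$, we have $\mathcal L_t=T_sf$ on $\mathbb R^{2nM}$. By (11),

$$
\log\mathbb Ef^2\le\sum_{\alpha\ne0}\frac{\rho^{|\alpha|}}{1-\rho}=\frac{(1-\rho)^{-n}-1}{1-\rho}\le\frac{n\rho}{(1-\rho)^{n+1}} .
$$

Hölder's inequality gives $1=\mathbb Ef\le(\mathbb Ef^p)^{1/(2-p)}(\mathbb Ef^2)^{(1-p)/(2-p)}$. Combining this with (12), for $p=1-\sqrt\rho$, we obtain

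$$
-\mathbb E\log\mathcal L_t\le\frac{1-p}{p}\log\mathbb Ef^2\le\frac{2\sqrt\rho}{1-\rho}\cdot\frac{n\rho}{(1-\rho)^{n+1}} .
$$

Summing over $t$ proves the lemma. ∎

**Lemma 4.2.** *Suppose that two costs satisfy $\mathrm{KL}(\mathbb P_\circ\|\mathbb P)\le\kappa$, $\mathrm{KL}(\mathbb P'_\circ\|\mathbb P')\le\kappa$ and $\mathrm{TV}(\mathbb P_\circ,\mathbb P'_\circ)\le\tau\le1/2$. Then*

$$
\mathcal E(M,N)\ge\max\Big\{\frac{e^{-4\kappa}}{16},\ \frac{1-\tau-\sqrt{2\kappa}}2\Big\}.
$$

*Proof.* Let $\mathcal A$ be the event that the test selects the primed cost. Then $\mathbb P_\circ(\mathcal A)+\mathbb P'_\circ(\mathcal A^c)\ge1-\tau$, and Pinsker's inequality gives the second bound.

One of these two probabilities, say the first, is at least $1/4$. By the data processing inequality,

$$
\kappa\ge\mathbb P_\circ(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2 .
$$

Hence $\mathbb P(\mathcal A)\ge e^{-4\kappa}/16$. ∎

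We can now prove the main result.

**Theorem 4.1 (Dichotomy).** *Let Assumption 1 hold, with any fixed $\Sigma\succ0$.*

*(a) Suppose that $m=1$ or that $A$ is a multiple of $I$. For any positive definite weights $(Q,R)$ and $(Q',R')$ with $K\ne K'$, and any $W\succ0$, there are $c>0$ and $N_0$ such that*

$$
\mathcal E(M,N)\le e^{-cM}\qquad\text{for all }M\text{ and all }N\ge N_0 .
$$

*The same bound holds for every system if $R=R'$ or if the agents are tracked.*

*(b) Suppose that $m\ge2$ and that $A$ is not a multiple of $I$. Every nonempty open set of positive definite matrices contains $R,R'$ for which there are $Q,Q',W\succ0$, $r\in(0,1)$ and $c,\delta>0$ such that $K\ne K'$ and*

$$
\mathcal E(M,N)\ge\delta\qquad\text{for all }N\ge2\text{ and all }M\le c\,r^{-2N}.
$$

*If the terminal weights are $P,P'$ instead of $Q,Q'$, this bound holds for all $M$. By scaling $W$ down, $\delta$ can be taken to be any number below $1/2$.*

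*Proof.* (a) By Proposition 2.1, there are $t$ and a vector $v$ such that $F^{t-1}W(F^{t-1})^T$ and its primed counterpart give different quadratic forms at $v$. By Lemma 2.1, the two variances of $v^T(x_t+v_t)$ then converge to different positive limits as $N\to\infty$. Compare $M^{-1}\|Y_t^Tv\|^2$ with the midpoint of these limits. This statistic does not depend on the ordering, and the Chernoff bound for $\chi^2$ variables gives the claim.

For tracked agents, apply the same argument to the vector $(x_1+v_1,x_2+v_2)$. Its cross-covariance block tends to $FW$ or to $F'W$, and these differ.

(b) Apply Theorem 2.1 to a closed ball inside the open set. A ball is not contained in a proper subspace, so it contains $R,R'$ whose gains differ. By (7), $\|F^k\|\le Cr^k$. Lemma 2.1 then gives, for both costs,

$$
\sum_{t=1}^N\|\Phi_t-F^{t-1}\|_F^2\le Cr^{2N},\qquad \|\Phi_t\|\le Cr^t\quad(t\le N), \tag{13}
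$$

with $C$ independent of $N$.

The second bound gives $\gamma_t\le C\|W\|r^{2t}$. The numbers $\rho_t$ therefore decay geometrically and are bounded away from $1$. Thus Lemma 4.1 provides a bound $\kappa$ that is independent of $M$ and $N$. This bound tends to zero as $W$ is scaled down, and such scaling preserves (7).

By (7) and (13), $\sum_t\|G_t-r^{2(t-1)}W\|_F^2\le Cr^{2N}$, and the same holds for $G'_t$. Two centred Gaussians with covariances $C_0,C_1\succeq\Sigma$ have symmetrized divergence

$$
\tfrac12\operatorname{tr}\big(C_0^{-1}(C_0-C_1)C_1^{-1}(C_0-C_1)\big)\le\tfrac12\|\Sigma^{-1}\|^2\|C_0-C_1\|_F^2 .
$$

Hence $\mathrm{KL}(\mathbb P_\circ\|\mathbb P'_\circ)\le CMr^{2N}$. By Pinsker's inequality, $\tau$ is as small as we wish when $M\le cr^{-2N}$ and $c$ is small. Lemma 4.2 now gives the lower bound, and also the statement about $\delta$.

With terminal weights $P,P'$, we have $G_t=G'_t=r^{2(t-1)}W$. Then $\tau=0$ for every $M$. ∎

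For $S=Q$, part (b) leaves open whether enough agents always reveal the gain through its variation near the terminal time. The next theorem shows that they need not. It rests on the identity $\cosh^2=\sinh^2+1$.

**Theorem 4.2 (No consistent estimator).** *Let $A=\operatorname{diag}(1,-1)$, $B=I$ and $\omega>0$. Put $q=4\sinh^2(\omega/2)$ and $b=\coth(\omega/2)$, and let*

$$
Q=\begin{bmatrix}q&0\\0&0\end{bmatrix},\quad R=\begin{bmatrix}1+b^2&b\\b&1\end{bmatrix},\qquad
Q'=\begin{bmatrix}0&0\\0&q\end{bmatrix},\quad R'=\begin{bmatrix}1&b\\b&1+b^2\end{bmatrix},
$$

*with $S=Q$ and $S'=Q'$. For every $N\ge2$, we have $K_t\ne K_t'$ for all $t<N$. Moreover, there is $W\succ0$, depending on $N$, such that under Assumption 1 with any $\Sigma\succ0$,*

$$
\inf_M\mathcal E(M,N)>0 .
$$

*Hence neither the gains nor the state weight up to scale can be estimated consistently.*

*Proof.* Put $c_t=\cosh((N-t+\frac12)\omega)$ and $s_t=\sinh((N-t+\frac12)\omega)$. We claim that the optimal trajectories of the first cost are

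$$
x_t=\begin{bmatrix}c_t\,\xi\\ s_t\,\xi+(-1)^t\eta\end{bmatrix},\qquad \xi,\eta\in\mathbb R. \tag{14}
$$

Every initial state occurs in this family. The corresponding input is

$$
u_t=x_{t+1}-Ax_t=2\xi\sinh((N-t)\omega)\begin{bmatrix}-\sinh(\omega/2)\\ \cosh(\omega/2)\end{bmatrix}. \tag{15}
$$

In components, $u^TRu=(u^{(1)})^2+(u^{(2)}+bu^{(1)})^2$, and (15) makes the second square vanish. The rest of the cost is a convex problem in the first coordinate alone. Its optimality conditions are

$$
(q+2)x_t^{(1)}=x_{t-1}^{(1)}+x_{t+1}^{(1)},\qquad t=2,\dots,N,
$$

with the convention $x_{N+1}^{(1)}=x_N^{(1)}$. They hold for (14), since $q+2=2\cosh\omega$ and $c_{N+1}=c_N$. This proves the claim.

Let $\Xi$ be the matrix that swaps the two coordinates. Then $\Xi A=-A\Xi$, $Q'=\Xi Q\Xi$ and $R'=\Xi R\Xi$. The optimal trajectories of the second cost are therefore $(-1)^t\Xi x_t$, and $K'_t=-\Xi K_t\Xi$. By (14) and (15), $K_te_2=0$ and $K_te_1\ne0$. Since $K'_te_1=0$, the gains differ.

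Now let $\xi,\eta$ be independent standard Gaussians. Then

$$
G_t=\begin{bmatrix}c_t^2&c_ts_t\\c_ts_t&s_t^2+1\end{bmatrix}=\begin{bmatrix}c_t^2&c_ts_t\\c_ts_t&c_t^2\end{bmatrix}=\Xi G_t\Xi .
$$

With $W=G_1$, the two costs thus have the same covariances at all times, so $\mathbb P_\circ=\mathbb P'_\circ$. Lemmas 4.1 and 4.2 complete the proof. ∎

**Remark 4.1.** For $\omega=\log2$ the weights are rational, with $q=1/2$ and $b=3$. The dimensions $n=m=2$ are minimal, since for $m=1$ one can normalize $R$ and, when $N\ge n+1$, apply [16].

## 5. Examples and discussion

The noiseless experiments in [16] have $m=1$, and the noisy experiment has $A=I$. These are precisely the two exceptional classes of Theorem 4.1. By contrast, a sampled point mass in the plane with force inputs has $\nu_1=\nu_2=2$ and $H=-I$. It falls under part (b), through Case 3 of Lemma 2.2.

The general construction uses small $r$, which means aggressive feedback. The phenomenon also occurs for slow dynamics. Take any $r\in(0,1)$, and let

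$$
B=W=I,\qquad A=\operatorname{diag}(a_1,a_2),\qquad R=\begin{bmatrix}1&\beta\\\beta&1\end{bmatrix},
$$

where $a_1\ne a_2$ lie in $(r,1/r)$. In the polar decomposition $RA=\Pi\Omega$, the factor $\Omega$ is the rotation by an angle $\vartheta$ with

$$
\tan\vartheta=\beta\,\frac{a_1-a_2}{a_1+a_2}.
$$

Take $F=r\Omega$ in (10). At $\beta=0$ this gives $Q=(A/r-I)(I-rA)\succ0$, so $Q\succ0$ for all small $\beta$.

The agents spiral towards the origin, clockwise or counterclockwise according to the sign of $\beta$. Since (7) holds, the proof of Theorem 4.1(b) applies to the pair $\pm\beta$. Deciding reliably which way this crowd turns takes exponentially many agents in $N$.

The scope of the results is limited in four ways.

- The lower bounds are worst-case statements and do not exclude identifiability for generic costs and initial distributions.
- The constants in Theorem 4.1(a) depend on the pair of costs, and the exponent in part (b) is not claimed to be optimal.
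- The state weights in Theorem 4.2 are singular, as [16] permits. We do not know whether an example valid for all horizons exists with $S=Q\succ0$.
- For $S=Q$, Theorem 3.1 concerns approximate fitting. It gives hardness of exact fitting when $S$ is unknown as well.

## 6. Conclusions

Knowledge of the control weight is a substantive assumption in IOC for indistinguishable agents. In the Gaussian model, either this knowledge or the ability to track agents separates two positive definite costs with different stationary gains, using a number of agents that stays bounded as the horizon grows. With neither, the guarantee survives only for single-input systems and for scalar state matrices. For all other systems, an arbitrarily small open set of possible control weights already forces exponential sample complexity in the worst case.

An extension of [16] to unknown $R$ must therefore restrict the instances or use more information, such as some tracked agents or several populations as in [11]. How little additional information suffices remains open.
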